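# Locally Independent Synthetic Tables Have a Smoothness Threshold of $d^2/16$ in Dimension $d\ge 8$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial random forests synthesize data by dividing records into leaves and treating features as independent within each leaf. We determine when a generator of this kind can turn $n$ records into $n$ rows whose joint law approaches that of a real sample in total variation. We assume that the log-density lies in a Hölder ball of order $\beta$ on $[0,1]^d$. Training may be arbitrary, but at least half of the synthetic rows must share their leaf with another row. For $d\ge8$, the task is possible uniformly over the ball when $\beta>d^2/16$ and impossible when $\beta<d^2/16$. Above this threshold, the number of leaves required is $n^{d(d+8)/(16\beta+8d)}$ up to logarithmic factors. In the same dimensions, an explicit forest that only permutes observed values succeeds once $\beta>d^2/16+d/4$. If the permutations of different columns may be coupled, then $\beta>d/2$ suffices. The quadratic requirement is therefore a cost of local independence itself.

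## 1 INTRODUCTION

A synthetic table is meant to be used in place of a real one. Analysts will train classifiers on it, run tests and report confidence intervals, and its producer cannot know in advance which. Every such analysis behaves as it would on real data precisely when the law of the whole synthetic table is close in total variation to the law of a real table of the same size.

Adversarial random forests (ARFs; Watson et al., 2023) offer a simple route to synthetic tables. They search for leaves within which the features are independent, a property called *local independence*, and then sample each feature separately. Watson et al. evaluate the method by substituting a synthetic training set for a real one of equal size. They also observe that local independence moves the curse of dimensionality into the depth of the trees and the number of training rounds.

Their theory concerns consistency, and it leaves the size of this cost open. How many leaves are needed before a locally independent table can stand in for a real one? Can enough depth, or enough adversarial training, always achieve this?

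We answer both questions for $\beta$-smooth log-densities on $[0,1]^d$, $d\ge8$, and for generators that place at least half of their rows in leaves of two or more rows. In the worst case over the class, and up to logarithms, the number of leaves needed is $n^\lambda$, where
$$
\lambda=\frac{d}{2\beta+d}\Big(1+\frac d8\Big). \tag{1}
$$
The first factor is the usual exponent for the number of cells in an optimal density estimator. The second is the price of local independence. A table has only $n$ rows, so the task becomes impossible when $\lambda>1$, that is, when $\beta<d^2/16$.

The lower bound holds for every training procedure. Splits may be greedy, oblique or fitted to the same data, and the number of adversarial rounds is unrestricted. The matching upper bound uses a weighted forest with overlapping leaves.

Sect. 2 reviews earlier work and Sect. 3 fixes notation. The results are in Sect. 4, their limitations in Sect. 5, and open questions in Sect. 6.

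## 2 RELATED WORK

The whole-table criterion is not new. Awan and Cai (2020) show that sampling from a fitted regular parametric model fails it, and they propose a correction. Axelrod et al. (2020, 2024) use it to ask how far a sample can be enlarged, and Cheu and Nayak (2024) study a version under differential privacy. Like Axelrod et al. (2024), we obtain a lower bound by comparing Bayes risks. Our constraint is different, since it concerns the structure of the generator.

Permuting values among similar records is known in disclosure control as data swapping (Dalenius and Reiss, 1982). Bailie et al. (2025) analyze its privacy properties. The closest nonparametric analysis we know is by Kim et al. (2022). They use total variation bounds to show that permuting one variable within small bins gives valid conditional independence tests. Their results concern prescribed bins, whereas we optimize over all ways of forming leaves.

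Averaging over partitions is known to cancel the leading bias of a tree (Arlot and Genuer, 2014; Mourtada et al., 2020). Lemma 1 is a version of this effect for product leaves.

Our upper bounds borrow three further ideas:

- We pass through a Gaussian experiment by coupling likelihood ratios, following Le Cam (1986) and Nussbaum (1996). The coupling adapts the martingale embedding method of Eldan et al. (2020).
- We use the fact that separately shuffled columns retain little dependence however long they are, which goes back to the broken sample problem (Bai and Hsing, 2005).
- Theorem 4 combines resampling given sufficient statistics (Burridge, 2003; Barber and Janson, 2022) with rerandomization (Morgan and Rubin, 2012).

We prove the versions we need.

## 3 BACKGROUND

Let $\mathbf X$ be an $n\times d$ table whose rows are drawn independently from a density $p$ in a class $\mathcal P$. A *generator* is a randomized map, not depending on $p$, that takes $\mathbf X$ to an $n\times d$ table $\tilde{\mathbf X}$ and a partition $\mathcal L$ of its row indices. We call the blocks of $\mathcal L$ *leaves*. They may come from different trees and need not correspond to boxes.

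The error of a generator is
$$
\Delta_n=\sup_{p\in\mathcal P}\ \mathrm{TV}\big(\mathrm{Law}_p(\tilde{\mathbf X}),\,p^{\otimes n}\big),
$$
where the law includes the randomness of $\mathbf X$. Suppose a discriminator knows $p$ and is shown, with equal probability, a real table or a synthetic one without its leaves. Its best accuracy, in the worst case over $p$, is $(1+\Delta_n)/2$. Thus $\Delta_n\to0$ is the ARF stopping criterion applied to whole tables.

A *shuffle* applies an independent uniform permutation to each column within each leaf.

Constants $c,C>0$ depend only on $\mathcal P$ and may change from line to line. Limits are taken as $n\to\infty$ and are uniform over $\mathcal P$. Throughout,
$$
\omega=\lceil n^{1/(2\beta+d)}\rceil,\qquad\text{so that}\qquad n\omega^{-2\beta}\asymp\omega^d,\qquad n^\lambda\asymp\omega^{d(d+8)/8}.
$$

## 4 THE PRICE OF LOCAL INDEPENDENCE

We make one assumption about the data and consider two conditions on the generator.

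**(A1)** For fixed $\beta,\Lambda>0$, the class $\mathcal P$ consists of all densities on $[0,1]^d$ with $\|\log p\|_{C^\beta}\le\Lambda$. This norm bounds the derivatives of order at most $r=\lceil\beta\rceil-1$ and the $(\beta-r)$-Hölder constants of those of order $r$.

**(A2)** Given $\mathbf X$ and $\mathcal L$, the law of $\tilde{\mathbf X}$ is unchanged when any one column is permuted within any one leaf.

**(A3)** With probability tending to one, at most $L_n\le n$ leaves have two or more rows, and these leaves contain at least half of the rows.

Condition (A2) is a weak form of local independence. It holds whenever the rows of a leaf are drawn independently from a product distribution, as in the ARF generator and in FORGE, the synthesizer of Watson et al. It also holds for any procedure whose last step is a shuffle. Some condition like (A3) is needed, because a generator that copies its input and gives each row its own leaf satisfies (A2) vacuously.

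All proofs are in Appx. A.

**Theorem 1 (Detection).** *Assume (A1) with $d\ge4$, and let $\lambda$ be as in (1). If a generator satisfies (A2) and (A3) with $L_n=o(n^\lambda/\log^{2d}n)$, then $\Delta_n\to1$. In particular, if $\beta<d^2/16$, then $\Delta_n\to1$ for every generator satisfying (A2) and (A3), whatever its number of leaves.*

Put $\lambda_+=\max\{\lambda,\,d/(2\beta)\}$. This equals $\lambda$ when $\beta\ge4$.

**Theorem 2 (Attainability).** *Assume (A1) with $d\ge2$ and $\beta>\max\{d/2,\,d^2/16\}$. There is a generator with $\Delta_n\to0$ that satisfies (A2) and (A3) with $L_n=O(n^{\lambda_+}\log^{5d}n)$. All but $o_P(n)$ of its rows lie in leaves with two or more rows.*

Together these theorems give the threshold $d^2/16$ for every $d\ge8$. They give the optimal number of leaves, up to logarithms, whenever $d\ge4$ and $\beta>\max\{4,d^2/16\}$.

The intuition is as follows. A shuffle preserves the sample sum of every additive function. In leaves of side $h$, it therefore adds noise of relative variance only $(\omega h)^4$ to a statistic of frequency $\omega$. At our chosen frequency there are $\omega^d$ coefficients of $p$ that the data barely determine. A discriminator who knows these coefficients can detect a relative loss of accuracy of $\omega^{-d/2}$. Hence we need $h\lesssim\omega^{-1-d/8}$, which means $h^{-d}\gtrsim n^\lambda$ leaves.

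### 4.1 Weighted Forests and Data Swapping

The construction begins with a pilot estimate $\hat p\in\mathcal P$. Set
$$
\gamma=\omega^{-\beta}\log n,\qquad h=n^{-\lambda_+/d}/\log^5n,\qquad\kappa=1/\log n .
$$
Appx. A.2 gives a pilot that uses $n_0=\lceil n/\log n\rceil$ records and satisfies $\|p/\hat p-1\|_\infty\le\gamma$ with probability tending to one.

Choose a smooth cutoff $\chi$ with $0\le\chi\le1-\kappa$ that equals $1-\kappa$ on $[2\kappa,1-2\kappa]^d$ and vanishes outside $[\kappa,1-\kappa]^d$. We take its $k$th derivatives to be $O(\kappa^{-k})$. For $\ell\in h\mathbb Z^d$, define
$$
w(\ell)=\chi(\ell)\hat p(\ell),\qquad k_\ell(x)=\prod_{j=1}^d\Big(1-\frac{|x_j-\ell_j|}{h}\Big)_+ .
$$
The tents $k_\ell$ sum to one. Their supports are the leaves of $2^d$ shifted grids, each of which can be viewed as a tree.

We *label* a point $x$ by sending it to leaf $\ell$ with probability $w(\ell)k_\ell(x)/\hat p(x)$. These probabilities sum to at most $(1-\kappa)(1+Ch)$, which is below one for large $n$. With the remaining probability the point receives the label $\varnothing$ and forms a leaf by itself.

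**Lemma 1.** *Under the hypotheses of Theorem 2, suppose $\hat p\in\mathcal P$ and $\|p/\hat p-1\|_\infty\le\gamma$. Label a point drawn from $p$, and replace its conditional law in each leaf $\ell$ by the product of the marginals of that law. The resulting mixture density $q$ satisfies $\|q-p\|_\infty=o(n^{-1/2})$.*

It remains to produce a sample from $q$. The direct approach is to shuffle the labeled records.

> **Algorithm 1: Weighted forest shuffle**
>
> **Input:** table $\mathbf X$. **Output:** table $\tilde{\mathbf X}$.
>
> 1. Compute $\hat p$ from the first $n_0$ records.
> 2. Draw $N\sim\mathrm{Poisson}(n')$, where $n'=n-n_0-n^{2/3}$. If $N>n-n_0$, return $\mathbf X$.
> 3. Label the next $N$ records independently. Every other record forms its own leaf.
> 4. Shuffle, and return the table.

**Theorem 3 (Swapping).** *Assume (A1) with $d\ge2$ and $\beta>\max\{4,\ d^2/16+d/4\}$. Then Algorithm 1 has all the properties stated in Theorem 2, and each column of its output is a permutation of the corresponding column of $\mathbf X$.*

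The extra $d/4$ in our bound arises because the sets of values in different columns of a leaf remain slightly dependent after a shuffle. The generator of Theorem 2 removes this dependence by drawing new values.

### 4.2 Coupling the Columns

The quadratic threshold disappears if we keep small leaves and permutations but drop (A2).

Divide the cube into a grid with $\lfloor(n/\log^2n)^{1/d}\rfloor$ cells per side. In each cell, record the sums over its rows of all monomials of degree below $\beta$, rounded down to multiples of $n^{-2}$. The *balanced shuffle* draws the $d$ column permutations of each cell uniformly among those that preserve this record.

**Theorem 4 (Balancing).** *Assume (A1) with $d\ge2$ and $\beta>d/2$. The balanced shuffle has $\Delta_n\to0$. With probability tending to one, all but $O(n/\log n)$ of its rows take their $d$ entries from $d$ different records.*

## 5 DISCUSSION

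Up to dimension eight, Theorem 2 needs no more smoothness than Theorem 4. Beyond eight, the requirements separate quickly. With 40 continuous features, a balanced shuffle works with any smoothness above 20, whereas every generator satisfying (A2) and (A3) fails below 100. Better splits and further adversarial rounds cannot change this.

Our criterion is much stronger than consistency of a density estimate. Theorem 1 is a worst-case statement about a discriminator who knows $p$, so it is compatible with good performance on particular prediction tasks. It also does not cover forests so large that most synthetic rows have a leaf to themselves.

The positive results have limits too. They use the known value of $\beta$ and treat only continuous features. Theorem 2 is an existence result, and we make no claim about its running time. None of our generators comes with a privacy guarantee, and each may release a vanishing fraction of the records unchanged.

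## 6 CONCLUSION

For Hölder log-densities in dimension $d\ge8$, generators satisfying (A2) and (A3) can replace a real table above smoothness $d^2/16$ and cannot do so below it. Above the threshold they need $n^\lambda$ leaves up to logarithms.

Three questions remain open: the boundary case $\beta=d^2/16$, the exact threshold for $d\le7$, and whether shuffling the observed values can close the gap of $d/4$ in Theorem 3.

## A PROOFS

Besides textbook facts, we use two published inequalities.

*Kolmogorov–Rogozin* (Rogozin, 1961). Consider a sum of independent real variables. Suppose $k$ of them each give probability at most $1-\alpha$ to every interval of length $s$. Then the sum gives probability at most $Ct/(s\sqrt{\alpha k})$ to every interval of length $t\ge s$, where $C$ is absolute.

*Matrix Bernstein* (Tropp, 2012). Let $Z_e$ be independent, centered, symmetric $J\times J$ matrices with $\|Z_e\|\le b$ and $\|\sum_e\mathbb EZ_e^2\|\le v$. Then
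$$
\mathbb P\Big(\Big\|\sum_eZ_e\Big\|\ge x\Big)\le2J\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).
$$

### A.1 Proof of Theorem 1

**Step 1: a family of densities.** Let $g$ be a smooth bump that is positive on $(0,1)$ and zero elsewhere, with maximum $1$ and a single critical point in $(0,1)$. Put $g_1(t)=g(2t)-g(2t-1)$ and $g_j=g$ for $j\ge2$. Define
$$
\mathbf g_j(t)=\big(g_j(\omega t-b)\big)_{b=0}^{\omega-1},\qquad
\Psi(x)=\bigotimes_{j=1}^d\mathbf g_j(x_j)\in\mathbb R^K,\qquad K=\omega^d .
$$
The coordinates of $\Psi$ are supported on disjoint cubes. For $\theta\in\{\pm1\}^K$, let
$$
p_\theta(x)\propto\exp\big(a\langle\theta,\Psi(x)\rangle\big),\qquad a=\omega^{-\beta}/\log n .
$$
Each coordinate of $\Psi$ has a symmetric distribution under Lebesgue measure, so the normalizing constant does not depend on $\theta$. Also $\|\log p_\theta\|_{C^\beta}\le C/\log n$. Hence $p_\theta\in\mathcal P$ for large $n$, and $p_\theta\to1$ uniformly.

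Draw $\theta$ uniformly and then $\mathbf X\sim p_\theta^{\otimes n}$. For a table $\mathbf Y$ with rows $Y_i$, write
$$
S(\mathbf Y)=\sum_i\Psi(Y_i),\qquad m(\mathbf Y)=\tanh\big(aS(\mathbf Y)\big),
$$
with $\tanh$ applied coordinatewise. Given $\mathbf X$, the coordinates of $\theta$ are independent with mean vector $m(\mathbf X)$. This remains true given the generator's output as well.

**Step 2: few pairs of rows can be recombined quietly.** For rows $x,y$ and $I\subset[d]$, let $x^I,y^I$ be the rows obtained by exchanging the coordinates in $I$. Put $\xi_I=\Psi(x^I)+\Psi(y^I)$. Call the pair *quiet* if the set $\{\xi_I:I\subset[d]\}$ has Euclidean diameter less than
$$
\delta=\omega^{-d/4}\log^2n,
$$
and *loud* otherwise. Exchanging coordinates does not affect this property.

Call $x$ *regular* if $c_0\le\|\mathbf g_j(x_j)\|\le1-c_0$ for every $j$. Fix $c_0>0$ so small that the regular points have volume at least $0.99$. We claim that, for regular $x$,
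$$
\mathrm{vol}\{y:(x,y)\text{ is quiet}\}\le Cv_n,\qquad v_n=n^{-\lambda}\log^{2d}n. \tag{2}
$$

Let $A_j$ and $D_j$ be half the sum and half the difference of $\mathbf g_j(x_j)$ and $\mathbf g_j(y_j)$, and let $z_j=\|D_j\|\le1$. With $\sigma_j=-1$ for $j\in I$ and $\sigma_j=1$ otherwise,
$$
\xi_I=\bigotimes_j(A_j+\sigma_jD_j)+\bigotimes_j(A_j-\sigma_jD_j).
$$
For $i\ne j$, the coefficient of $\sigma_i\sigma_j$ is the average over $I$ of $\sigma_i\sigma_j(\xi_I-\xi_\emptyset)$. A quiet pair therefore satisfies
$$
2z_iz_j\prod_{k\ne i,j}\|A_k\|\le\delta .
$$
For $k\ge2$ we have $\|A_k\|\ge c_0/2$, because $g_k\ge0$. If also $\|A_1\|\ge c_0/2$, it follows that
$$
z_iz_j\le C\delta\qquad\text{for all }i\ne j. \tag{3}
$$
Otherwise $z_1\ge c_0/2$. Taking $i=1$ then gives $z_j\le C\delta$ for all $j\ge2$, and (3) holds again.

For uniform $y$, the $z_j$ are independent, and $\mathbb P(z_j\le z)\le Cz/\omega$ for $z\le c_0/4$. Indeed, this event forces $y_j$ into the same bin as $x_j$ and into the region where $|g_j|\in[c_0/2,1-c_0/2]$. That region consists of finitely many intervals on which $|g_j'|\ge c$.

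Now split the event (3) according to $z^*=\max_jz_j$.

- The part with $z^*\le\sqrt\delta$ has probability at most $C(\sqrt\delta/\omega)^d$.
- If $2^k\sqrt\delta<z^*\le\min\{2^{k+1}\sqrt\delta,c_0/4\}$ for some $k\ge0$, the other $z_j$ are at most $C2^{-k}\sqrt\delta$. This part has probability at most $C2^{-k(d-2)}(\sqrt\delta/\omega)^d$.
- If $z^*>c_0/4$, the other $z_j$ are at most $C\delta$. This part has probability at most $C(\delta/\omega)^{d-1}$.

The total is at most
$$
C\log^{2d}n\,\big(\omega^{-d(d+8)/8}+\omega^{-(d-1)(d+4)/4}\big).
$$
For $d\ge4$ we have $(d-1)(d+4)/4\ge d(d+8)/8$, which proves (2).

**Step 3: the discriminator.** Let $\rho_n=(L_nv_n)^{1/2}$, which tends to zero by hypothesis. Put
$$
F_\theta(\mathbf Y)=\|\theta-m(\mathbf Y)\|^2,\qquad\bar F_\theta=\mathbb E[F_\theta(\mathbf X)\mid\theta].
$$
The discriminator accepts $\mathbf Y$ if all of the following hold:

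(a) At most $n/20$ rows are irregular, and at most $\rho_nn^2/L_n$ ordered pairs of distinct rows are quiet with a regular first row.

(b) $\|aS(\mathbf Y)\|_\infty\le1$.

(c) $|F_\theta(\mathbf Y)-\bar F_\theta|\le\sqrt K$.

A real table is accepted with probability tending to one. For (a), use the law of large numbers, together with (2) and Markov's inequality.

For (b), each coordinate of $aS(\mathbf X)$ has mean $O(na^2/K)=O(\log^{-2}n)$. By Bernstein's inequality and a union bound, all its deviations are $O\big(a\sqrt{n\log n/K}+a\log n\big)=o(1)$ with probability tending to one.

For (c), changing one row changes $F_\theta$ by at most $Ca$. The Efron–Stein inequality bounds its variance by $Cna^2=O(K/\log^2n)$.

**Step 4: local independence moves $S$.** Put $r_n=\delta\sqrt{n/\log n}$. We show that
$$
\mathbb P\big(\tilde{\mathbf X}\text{ satisfies (a) and }\|S(\tilde{\mathbf X})-S(\mathbf X)\|\le r_n\big)\to0. \tag{4}
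$$

Call a leaf *large* if it has at least $\max\{2,n/(4L_n)\}$ rows. On the event in (A3), large leaves contain at least $n/4$ rows. Given $\mathcal L$, and independently of everything else, choose a uniform maximal matching within each large leaf. This produces at least $n/12$ pairs. Two given rows of a large leaf of size $s$ are matched with probability at most $1/(s-1)\le8L_n/n$.

If $\tilde{\mathbf X}$ satisfies (a), the expected number of matched quiet pairs that contain a regular row is thus at most $8\rho_nn$. At most $n/20$ matched pairs contain an irregular row. Hence the probability that (a) holds while fewer than $n/40$ matched pairs are loud tends to zero.

By (A2), we may represent $\tilde{\mathbf X}$ as an output of the generator followed by independent uniform exchanges of coordinates in every matched pair. Condition on everything except these exchanges. This fixes $S(\mathbf X)$ and the set of loud pairs. It also makes $S(\tilde{\mathbf X})$ a constant plus a sum of independent vectors, one for each pair. Suppose at least $n/40$ pairs are loud. The vector of each loud pair has two values at distance at least $\delta$, each with probability at least $2^{-d}$.

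Let $\zeta\sim N(0,I_K)$ be independent of the rest, and put $\epsilon=(\log n)^{-1/4}$. The inner products of $\zeta$ with two such values are within $\epsilon\delta$ of each other with probability at most $\epsilon$. So, with probability at least $1-2\epsilon$, they are more than $\epsilon\delta$ apart for at least half of the loud pairs. For such $\zeta$, apply the Kolmogorov–Rogozin inequality. We obtain
$$
\mathbb P\big(|\langle\zeta,S(\tilde{\mathbf X})-S(\mathbf X)\rangle|\le r_n\big)\le2\epsilon+\frac{Cr_n}{\epsilon\delta\sqrt n}\le C\epsilon .
$$
Any fixed vector of norm at most $r_n$ has inner product with $\zeta$ in $[-r_n,r_n]$ with probability above $1/2$. This proves (4).

**Step 5: rejection.** Let $D=\|m(\tilde{\mathbf X})-m(\mathbf X)\|^2$. If both tables satisfy (b) and $\|S(\tilde{\mathbf X})-S(\mathbf X)\|>r_n$, then
$$
D\ge ca^2r_n^2\ge c\sqrt K\log n. \tag{5}
$$
We also have the identity
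$$
F_\theta(\tilde{\mathbf X})-F_\theta(\mathbf X)=D+2\big\langle\theta-m(\mathbf X),\,m(\mathbf X)-m(\tilde{\mathbf X})\big\rangle .
$$
Given both tables, the last term has mean zero and variance at most $4D$, by Step 1. On the event (5), the left side is therefore at least $D/2>2\sqrt K$ with conditional probability at least $1-16/D$. In that case the two tables cannot both satisfy (c).

Together with (4), this shows that the probability of accepting both tables tends to zero. The real table is accepted with probability tending to one, so the synthetic table is accepted with probability tending to zero. These probabilities are averages over $\theta$, and their difference is at most $\Delta_n$. ∎

### A.2 The Pilot and the Proof of Lemma 1

**The pilot.** Project the empirical measure of $n_0$ records onto the piecewise polynomials of degree below $\beta$ on a grid of side $\asymp(\log n/n_0)^{1/(2\beta+d)}$. Taylor's theorem and Bernstein's inequality give uniform error $O\big((\log n/n_0)^{\beta/(2\beta+d)}\big)=o(\gamma)$ with probability tending to one.

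Let $\hat p$ be the nearest element, in the uniform norm, of a finite $1/n$-net of $\mathcal P$. Then $\|p/\hat p-1\|_\infty\le\gamma$ with probability tending to one. Since $\hat p$ takes finitely many values, the kernels below depend measurably on it.

**Notation.** Fix such a $\hat p$ and put $u=p/\hat p-1$. Then $\|u\|_{C^\beta}\le C$, and interpolation between Hölder norms gives
$$
\|u\|_{C^t}\le C_t\gamma^{1-t/\beta}\le C_t\gamma\omega^t\qquad(0\le t<\beta). \tag{6}
$$
Since $\beta>d/2$, the quantity $\sqrt n\,\gamma^2$ tends to zero at a polynomial rate.

Let $\nu$ be the joint law of the label and the point when the point is drawn from $\hat p$. On leaf $\ell$ it is the product measure $w(\ell)k_\ell(x)\,dx$, and the label $\varnothing$ has mass $O(\kappa)$. A labeled point drawn from $p$ has law $(1+u)\nu$.

Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto the functions that are additive on each leaf $\ell$ and unrestricted on $\varnothing$. Explicitly,
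$$
\Pi u(\ell,x)=\bar u_\ell+\sum_ju_{\ell,j}(x_j),
$$
where $\bar u_\ell$ is the mean of $u$ and $\bar u_\ell+u_{\ell,j}$ is its conditional mean given $x_j$, both under the normalized tent $k_\ell$. In particular, $\|\Pi u\|_\infty\le(2d+1)\|u\|_\infty$.

Let $\iota:L^2(\hat p)\to L^2(\nu)$ be the isometric inclusion of the functions that ignore the label, and put $R=I-\iota^*\Pi\iota$. Then
$$
\hat p(x)\,Ru(x)=\sum_\ell w(\ell)k_\ell(x)\big(u(x)-\Pi u(\ell,x)\big). \tag{7}
$$

**Fourth-order cancellation.** We claim that
$$
\sqrt n\,\|Ru\|_\infty\to0. \tag{8}
$$
Fix $x$. If $x$ is within $2h$ of the boundary, then (7) vanishes because of the cutoff. Otherwise, the right side of (7) is bilinear in $(w,u)$. It is bounded by $C\sup|w|\sup|u|$, with suprema over the cube of radius $2h$ about $x$.

Evaluate this bilinear form on the monomials $w(y)=\prod_j(y_j-x_j)^{a_j}$ and $u(y)=\prod_j(y_j-x_j)^{b_j}$. Let $E_j$ average coordinate $j$ under the normalized tent of leaf $\ell$. On that leaf,
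$$
I-\Pi=\sum_{T\subset[d],\,|T|\ge2}\ \prod_{j\in T}(I-E_j)\prod_{j\notin T}E_j .
$$
For each $T$, the sum over $\ell$ factorizes over coordinates. The factor for $j\in T$ vanishes if $b_j=0$. It also vanishes if $(a_j,b_j)=(0,1)$, because
$$
\sum_{\ell_j\in h\mathbb Z}\big(1-|x_j-\ell_j|/h\big)_+(\ell_j-x_j)=0 .
$$
A nonzero term therefore needs $a_j+b_j\ge2$ in at least two coordinates. So the form vanishes on every pair of monomials of total degree at most three.

If $\beta>4$, expand $w$ and $u$ to third order about $x$. Their $k$th derivatives, $k\le4$, are $O(\omega^k)$ and $O(\gamma\omega^k)$ respectively, and $\omega h\le1$. Hence $|Ru|\le C\gamma(\omega h)^4$. Since $h\asymp\omega^{-1-d/8}/\log^5n$, this is $O(n^{-1/2}\log^{-19}n)$.

If $\beta\le4$, expand to order $\lceil\beta\rceil-1$ and use $\|w\|_{C^\beta}\le C\log^4n$. This gives $|Ru|\le Ch^\beta\log^4n=O(n^{-1/2}\log^{4-5\beta}n)$. As $\beta>d/2\ge1$, (8) follows in both cases.

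**Conclusion.** Replacing the law in each leaf by the product of its marginals turns $(1+u)\nu$ into $\tilde r\nu$. Here $\tilde r=1+u$ on $\varnothing$, and on leaf $\ell$
$$
\tilde r(\ell,x)=(1+\bar u_\ell)\prod_j\Big(1+\frac{u_{\ell,j}(x_j)}{1+\bar u_\ell}\Big)=1+\Pi u(\ell,x)+O(\gamma^2). \tag{9}
$$
Summing over labels gives $q=p-\hat p\,Ru+O(\gamma^2)$. The lemma follows from (8). ∎

We record a consequence. Poisson processes with intensities $nf\nu$ and $nf'\nu$, where $f,f'\ge c$, are within $C\sqrt n\|f-f'\|_{L^2(\nu)}$ in total variation. Call the labeled Poisson process with intensity $n'\tilde r\nu$ the *ideal process*. It has the following properties:

- Its law is invariant under a shuffle.
- Only $o_P(n)$ of its points have the label $\varnothing$.
- Without its labels, it is within $o(1)$ of the Poisson process with intensity $n'p$.

### A.3 A Gaussian Comparison

By *white noise with mean $f$* in a Hilbert space, we mean the Gaussian process indexed by that space with mean $\langle f,\cdot\rangle$ and identity covariance.

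**Lemma 2.** *Fix $A\ge3$. Let $(\Omega,\nu)$ be a standard probability space, partitioned into $J\le n^A$ cells of measure at most $n^{-3}$ each. Let $\vartheta\mapsto f_\vartheta$ be a linear map from a Hilbert space to functions on $\Omega$, with $\|f_\vartheta\|_\infty\le A\|\vartheta\|$. Consider the parameters $\vartheta$ such that $\|\vartheta\|\le\varepsilon$, $\|f_\vartheta\|_\infty\le\alpha\le1/2$, and $f_\vartheta$ oscillates by at most $n^{-2}$ on each cell.*

*There are Markov kernels, not depending on $\vartheta$, that take the Poisson process with intensity $n(1+f_\vartheta)\nu$ to white noise in $L^2(\nu)$ with mean $\sqrt nf_\vartheta$, and conversely. Their total variation errors are at most*
$$
C_A\big\{(\varepsilon+\sqrt n\,\alpha^2)\log^2n+1/n\big\}.
$$

*Proof.* Constants in this proof depend only on $A$.

**Step 1: discretization.** For a cell $e$ of positive measure, put $\mu_e=n\nu(e)\le n^{-2}$, and let $f_e$ be the average of $f_\vartheta$ over $e$. Then $f_e=\langle\vartheta,\eta_e\rangle$ for a vector $\eta_e$ of norm at most $A$. After projecting onto the span of these vectors and rescaling, we may assume $\vartheta,\eta_e\in\mathbb R^J$ and $\|\eta_e\|\le1$.

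Replacing $f_\vartheta$ by its cell averages costs $O(1/n)$ in total variation and makes the cell counts sufficient. At a further cost of $C\sum_e\mu_e^2=O(1/n)$, replace the counts by independent Bernoulli variables $Z_e$ with means $\mu_e+\mu_e(1-\mu_e)f_e$.

Similarly, at a cost of $O(1/n)$, replace the mean of the white noise by the function equal to $\sqrt{n(1-\mu_e)}f_e$ on cell $e$. The white noise then has a sufficient statistic
$$
\Gamma\sim N(\Sigma\vartheta,\Sigma),\qquad\Sigma=\sum_e\mu_e(1-\mu_e)\eta_e\eta_e^\top .
$$
It remains to compare $Z=(Z_e)$ with $\Gamma$.

**Step 2: a common probability space.** Under $P_0$, let $B_e$ be independent Brownian motions started at $\mu_e$. Let $\tau_e$ be the exit time of $B_e$ from $(0,1)$, and put $Z_e=B_e(\tau_e)$. Then $\mathbb E_0\tau_e=\mu_e(1-\mu_e)$ and $P_0(\tau_e>t)\le C\exp(-t)$.

Let $V_t$ be the $J\times J$ matrix with columns $\mathbf 1\{t\le\tau_e\}\eta_e$, and put
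$$
H_t=V_tV_t^\top,\qquad M_t=\mathbb E_0H_t .
$$
Write $V_t=\sqrt{H_t}\,O_t$ with $O_t$ orthogonal. The matrix $V_t$ takes finitely many values, so $O_t$ can be chosen predictable. Since $\int O_t\,dB_t$ is a Brownian motion,
$$
\Gamma=\int_0^\infty\sqrt{M_t}\,O_t\,dB_t
$$
has law $N(0,\Sigma)$ under $P_0$. Define
$$
\frac{dP_\vartheta}{dP_0}=\prod_e\big(1+f_e(Z_e-\mu_e)\big),\qquad
\frac{dQ_\vartheta}{dP_0}=\exp\big(\vartheta^\top\Gamma-\tfrac12\vartheta^\top\Sigma\vartheta\big).
$$
Then $Z$ has the required law under $P_\vartheta$, and $\Gamma$ has the required law under $Q_\vartheta$.

The conditional law of $\Gamma$ given $Z$ is the same under $P_\vartheta$ as under $P_0$. Likewise, that of $Z$ given $\Gamma$ is the same under $Q_\vartheta$ as under $P_0$. We take these two conditional laws as our kernels. Each has error at most $\mathrm{TV}(P_\vartheta,Q_\vartheta)$.

Under $P_\vartheta$ the $B_e$ remain independent, with drifts
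$$
\frac{f_e\,\mathbf 1\{t\le\tau_e\}}{1+f_e(B_e(t)-\mu_e)} .
$$
Each drift is within $2\alpha^2\mathbf 1\{t\le\tau_e\}$ of the corresponding coordinate of $V_t^\top\vartheta=O_t^\top\sqrt{H_t}\,\vartheta$. Under $Q_\vartheta$ the drift vector is $O_t^\top\sqrt{M_t}\,\vartheta$. Writing $\mathbb E_\vartheta$ for expectation under $P_\vartheta$, we have $\mathbb E_\vartheta\sum_e\tau_e\le2n$. Girsanov's formula therefore gives
$$
\mathrm{KL}(P_\vartheta\|Q_\vartheta)\le Cn\alpha^4+\int_0^\infty\mathbb E_\vartheta\big\|(\sqrt{H_t}-\sqrt{M_t})\vartheta\big\|^2dt. \tag{10}
$$

**Step 3: comparing square roots.** Fix $t$, drop it from the notation, and put $M'=\mathbb E_\vartheta H$. The matrices $H,M,M'$ are positive semidefinite with norm at most $J$. For positive semidefinite $F,G$,
$$
\sqrt F-\sqrt G=\frac1\pi\int_0^\infty\sqrt s\,\big[(G+s)^{-1}-(F+s)^{-1}\big]\,ds, \tag{11}
$$
and the bracket equals $(F+s)^{-1}(F-G)(G+s)^{-1}$.

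First compare $H$ with $M'$. Let $W_s=(M'+s)^{-1/2}(H-M')(M'+s)^{-1/2}$. Matrix Bernstein applies with $b=v=1/s$. It gives $\mathbb E_\vartheta\|W_s\|^2\le C(\log n)/s$ for $s\ge\log n$. Deterministically,
$$
\|(M'+s)^{-1}-(H+s)^{-1}\|\le\min\{1/s,\ 2\|W_s\|/s,\ J/s^2\}.
$$
Use these three bounds in (11) on $(0,\log n)$, $(\log n,J^2)$ and $(J^2,\infty)$ respectively. Minkowski's inequality yields
$$
\mathbb E_\vartheta\|\sqrt H-\sqrt{M'}\|^2\le C\log^3n. \tag{12}
$$

Next compare $M'$ with $M$. Each factor of $dP_\vartheta/dP_0$ lies in $[1-\alpha,1+\alpha]$. Hence $M'-M=\sqrt M\,E\sqrt M$ for a matrix $E$ with $\|E\|\le\alpha$, and $M\preceq2M'$. Consequently
$$
\|(M'+s)^{-1}\sqrt M\|\le s^{-1/2},\qquad
\|\sqrt M(M+s)^{-1}\vartheta\|\le\min\big\{s^{-1/2}\|\vartheta\|,\ s^{-1}\|\sqrt M\vartheta\|\big\}.
$$
In (11), use the first term of the minimum on $(0,1)$ and the second on $(1,J^2)$. On $(J^2,\infty)$, bound the bracket by $\alpha J/s^2$. This gives
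$$
\|(\sqrt{M'}-\sqrt M)\vartheta\|\le C\alpha\big(\|\vartheta\|+\|\sqrt M\vartheta\|\log n\big). \tag{13}
$$

**Step 4: integration.** The integrand in (10) is at most $CJ\exp(-t)\varepsilon^2$, so times $t>\log J$ contribute at most $C\varepsilon^2$. For $t\le\log J$, use (12), (13) and
$$
\int_0^\infty\|\sqrt{M_t}\vartheta\|^2dt=\vartheta^\top\Sigma\vartheta\le n\alpha^2 .
$$
We obtain $\mathrm{KL}(P_\vartheta\|Q_\vartheta)\le C(\varepsilon^2+n\alpha^4)\log^4n$. Pinsker's inequality completes the proof. ∎

### A.4 Proof of Theorem 2

Perform steps 1 and 2 of Algorithm 1. Condition on the pilot records, and assume $\|u\|_\infty\le\gamma$. Up to an event of vanishing probability, the next $N$ records form a Poisson process with intensity $n'(1+u)\hat p$. We transform this process into an approximation of the ideal process, using kernels that depend on $\hat p$ but not on $p$.

**Checking Lemma 2.** Fix $d/2<s<t<\beta$. Take $\vartheta=u$ in the Sobolev space $H^s([0,1]^d)$, and recall the continuous embeddings $C^t\subset H^s\subset C^0$. By (6), $\|u\|_{H^s}\le C\omega^{t-\beta}\log n$, which is polynomially small.

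Both $u\mapsto u$ and $u\mapsto\Pi u$ are bounded from $H^s$ to the uniform norm. Both functions are $O(\gamma)$ and are Lipschitz in $x$ with a bounded constant. As cells, take cubes of side $n^{-3}$, separately for each label in the case of $\Pi u$. Lemma 2 then applies with $n'$ in place of $n$ and with error $o(1)$, both to $u$ under $\hat p$ and to $\Pi u$ under $\nu$.

**The transformation.** We proceed in three stages.

1. By Lemma 2, convert the Poisson process into white noise in $L^2(\hat p)$ with mean $\sqrt{n'}\,u$.

2. Take the polar decomposition $\Pi\iota=U(I-R)^{1/2}$, where $U$ is a partial isometry. Apply $U$ to the white noise, and add independent centered white noise on the orthogonal complement of the range of $U$. The result is white noise in $L^2(\nu)$ with mean $\sqrt{n'}\,Uu$. Since $0\preceq R\preceq I$,
$$
\|Uu-\Pi u\|\le\|(I-(I-R)^{1/2})u\|\le\|Ru\| .
$$
By (8), we may replace the mean by $\sqrt{n'}\,\Pi u$ at a cost of $o(1)$.

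3. By Lemma 2 in the reverse direction, convert this white noise into a labeled Poisson process with intensity $n'(1+\Pi u)\nu$. By (9), that process is within $C\sqrt n\,\gamma^2=o(1)$ of the ideal process.

List the resulting $N'$ points in random order and shuffle them within their leaves. The ideal process is invariant under a shuffle, so the result is still within $o(1)$ of it. Without labels, it is therefore within $o(1)$ of a $\mathrm{Poisson}(n')$ number of independent draws from $p$.

**Restoring the sample size.** If $N'>n-n_0$, which has vanishing probability, return $\mathbf X$ with singleton leaves. Otherwise, append $n-n_0-N'$ rows, taking unused real records first and draws from $\hat p$ if these run out.

The number of draws from $\hat p$ is $(N-N')_+$, which is at most $\sqrt n\log n$ with probability tending to one. Replacing that many draws from $\hat p$ by draws from $p$ costs $O(\sqrt n\,\gamma^2\log n)=o(1)$ in Kullback–Leibler divergence. After this replacement, the appended rows are independent draws from $p$ given everything before them.

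Conditionally on the pilot records, we thus have $n-n_0$ rows whose law is within $o(1)$ of $p^{\otimes(n-n_0)}$. Adding the pilot records gives $\Delta_n\to0$.

**The leaves.** Let each pilot row and each appended row be its own leaf. The shuffle ensures (A2). There are $O(h^{-d})=O(n^{\lambda_+}\log^{5d}n)$ labels $\ell$. This is $o(n)$, because the hypothesis on $\beta$ says exactly that $\lambda_+<1$.

The singleton leaves consist of the pilot rows, the appended rows, the rows labeled $\varnothing$, and at most one row for each label $\ell$. Their number is $o_P(n)$, which gives (A3) and the last claim. ∎

### A.5 Proof of Theorem 3

We first bound the dependence that survives a shuffle.

Suppose $(X,Y)$ has density $1+f(x,y)$ with respect to the product of its marginals, where $\|f\|_{L^2}\le\tau<1$. Draw $m$ independent copies and permute the $Y$ values uniformly. Relative to two independent lists, the result has likelihood ratio
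$$
\frac1{m!}\sum_\pi\prod_{i=1}^m\big(1+f(X_i,Y_{\pi(i)})\big)=1+\sum_{k=1}^m\binom mk^{-1}\sum_{|T|=|T'|=k}f_{T,T'} .
$$
Here $f_{T,T'}$ is the average of $\prod_{i\in T}f(X_i,Y_{\pi(i)})$ over the bijections $\pi:T\to T'$.

The function $f$ has mean zero in each argument, so the $f_{T,T'}$ are orthogonal. Each has norm at most $\tau^k$, and there are $\binom mk^2$ of them at order $k$. The $\chi^2$ divergence is therefore at most $\sum_{k\ge1}\tau^{2k}$. It follows that the mutual information between the unordered $X$ values and the unordered $Y$ values is at most
$$
\tau^2/(1-\tau^2),\qquad\text{for every }m. \tag{14}
$$

Now condition on an accurate pilot. Up to an event of vanishing probability, the labeled records of Algorithm 1 form a Poisson process with intensity $n'(1+u)\nu$. Its leaves are independent. Their counts, and the process labeled $\varnothing$, have the same laws as in the ideal process. Given its count, leaf $\ell$ contains independent records with density proportional to $(1+u)k_\ell$.

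By (6), $\log(1+u)$ is within $C\gamma(\omega h)^2$ of an affine function on the leaf. The leaf density is therefore within a factor $\exp\{\pm C\gamma(\omega h)^2\}$ of a product density. So (14) applies, with $\tau=C\gamma(\omega h)^2$, when $X$ consists of the first $j-1$ coordinates and $Y$ is the $j$th.

The divergence of the shuffled leaf from the ideal leaf equals the divergence between the joint law of the $d$ unordered columns and the product of their laws. By the chain rule, data processing and (14), it is at most $C\tau^2$. Summing over leaves gives at most
$$
Ch^{-d}\gamma^2(\omega h)^4\le\omega^{\,d^2/8+d/2-2\beta}\,(\log n)^C .
$$
This tends to zero when $\beta>d^2/16+d/4$.

The shuffled records are thus within $o(1)$ of the ideal process. Without labels, they are within $o(1)$ of a Poisson sample from $p$, and their order is exchangeable. Their number is still $N$, and the remaining records are independent draws from $p$. Hence $\Delta_n\to0$. The claims about leaves follow as in Appx. A.4. ∎

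### A.6 Proof of Theorem 4

Let $s\asymp(\log^2n/n)^{1/d}$ be the side of a cell. With probability tending to one, every cell contains at most $C\log^2n$ records. Condition on cell memberships with this property and on the unordered columns of each cell. Values within a column are almost surely distinct.

Each cell then has finitely many possible arrangements. Group them into *classes* according to their rounded monomial sums.

By Taylor's theorem, the log-likelihood varies by at most $b=C(s^\beta\log^2n+n^{-2})$ within a class. Given the classes, the cells of the real table are independent, and each has a law within a factor $e^{\pm b}$ of the uniform law on its class. The balanced shuffle keeps the classes and makes these laws uniform. By Hoeffding's lemma, the divergence per cell is at most $b^2/8$. The total is at most $nb^2$, which tends to zero because $\beta>d/2$. This proves $\Delta_n\to0$.

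For the second claim, each cell has at most $n^A$ classes, for a constant $A$. Since $\log p$ is Lipschitz and $s\log^2n\to0$, the law of the real arrangement is within a factor of two of the uniform law on all arrangements. Except with probability $2n^{-2}$, its class therefore contains at least a fraction $n^{-A-2}$ of all arrangements.

Two independent uniform permutations agree in at least $k$ places with probability at most $1/k!$. Conditioning on such a class multiplies this probability by at most $n^{A+2}$. For $k=\lceil\log n\rceil$ and large $n$, the result is below $n^{-2}$.

Take a union bound over cells and pairs of columns. With probability tending to one, each cell has at most $d^2\log n$ rows containing two entries from the same record. There are at most $n/\log^2n$ cells, which proves the claim. ∎
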